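\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{pf}{\par\noindent\textbf{Proof}:\ }{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A critical dimension for $L^p$ estimates of linear FBSDEs\\ driven by a periodic Brownian factor}
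\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yong asked whether an $L^2$-solution of a coupled forward-backward SDE is an $L^p$-solution for some $p>2$. Meng and Yang gave a positive answer under a conditional $L^2$ estimate whose constant depends neither on the initial time nor on the sample point. We determine how far this hypothesis can be weakened for linear equations whose diffusion does not contain $Z$ and whose coefficients are bounded measurable functions of time and of a stationary Brownian motion on the $d$-dimensional torus. If $d\le2$, the mere existence of an $L^2$-solution from every deterministic initial pair implies uniqueness and uniform conditional $L^p$ estimates for all $p\ge2$. If $d\ge3$, we construct a scalar equation that is uniquely $L^2$-solvable from every such pair, but whose solution from time zero has no moment of order $p>2$. The threshold moves from $2$ to $4$ when the drift does not contain $Z$ and the diffusion does not contain $Y$. It is also $4$ for indefinite linear quadratic problems with such coefficients, uncontrolled diffusion and uniformly positive control weight. Above the threshold, we find the exact moment that a random constant in the conditional estimate must have for the $L^p$ estimates to follow.
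\end{abstract}

\section{Introduction}

Linear backward stochastic differential equations (BSDEs) arose as adjoint equations in the work of Bismut \cite{Bi}, and their nonlinear theory began with Pardoux and Peng \cite{PP}. Coupling a BSDE with a forward equation gives a forward-backward SDE (FBSDE), which may have no solution even when its coefficients are Lipschitz. Square integrable solutions have been constructed by contraction on short intervals \cite{An}, by continuation under monotonicity conditions \cite{HP,PW}, and by decoupling fields \cite{MPY,De,MWZZ,FI}.

Applications to control often need more than two moments, and Yong \cite{Y20} asked whether an adapted $L^2$-solution is an $L^p$-solution for some $p>2$. For short intervals, see \cite{Y20,XY20}. On an arbitrary interval, Meng and Yang \cite[Theorem 2.1]{MY} obtained $L^p$ estimates when the diffusion has a small Lipschitz constant in $Z$. They assume that the difference of the solutions starting from $(t,\xi)$ and $(t,\xi')$ satisfies
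\begin{equation}\label{eq:MY}
\E\Big[\sup_{t\le s\le T}|\Delta X_s|^2+\sup_{t\le s\le T}|\Delta Y_s|^2+\int_t^T|\Delta Z_s|^2\dd s\ \Big|\ \F_t\Big]\le C_1|\xi-\xi'|^2,
\end{equation}
together with the matching growth bound. Later global results use monotonicity: Xie and Yu \cite{XY23} treat linear equations, and Hua and Luo \cite{HL} treat diagonal generators.

Condition \eqref{eq:MY} asks for much more than solvability. Since $C_1$ depends neither on $t$ nor on $\omega$, it supplies a uniformly Lipschitz decoupling field, and the short-time estimates can then be pasted together. We ask how much of this uniformity is needed. We study linear homogeneous equations, such as those at the end of \cite[Section 3]{MY}, with no $Z$ in the diffusion, so that the smallness condition plays no role. The coefficients are bounded measurable functions of time and of a stationary Brownian motion on the torus $\TT^d$. We call these equations \emph{class $1$}. \emph{Class $2$} consists of those in which, in addition, the drift does not contain $Z$ and the diffusion does not contain $Y$. The dimensions of $X$ and $Y$ are arbitrary.

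For equations of class $\alpha\in\{1,2\}$, our results are the following.

i). Let $1\le\gamma<\infty$. Suppose that from every deterministic pair $(t,x)$ there is an $L^2$-solution whose conditional second moment given $\F_t$ lies in $L^\gamma(\Omega)$. Neither uniqueness nor any uniformity in $t$ is assumed. If $d\le2\alpha\gamma$, then solutions are unique and satisfy uniform conditional $L^p$ estimates for every $p\ge2$ (Theorem \ref{thm:pos}).

ii). If $d>2\alpha\gamma$, this fails for a scalar equation, even when solutions are unique and the $L^\gamma$ bound is uniform in $t$. The solution from time zero has no moment of order greater than $2\gamma$ (Theorem \ref{thm:neg}).

iii). For $\gamma=1$, the hypothesis in i) is just solvability. Thus, for equations that are $L^2$-solvable from every $(t,x)$, the answer to Yong's question is positive exactly when $d\le2$ in class $1$, and exactly when $d\le4$ in class $2$ (Corollary \ref{cor:dim}).

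iv). Consider a linear quadratic problem with such coefficients, uncontrolled diffusion, uniformly positive control weight and state weights of arbitrary sign. Existence of optimal controls from every $(t,x)$ forces a bounded optimal feedback when $d\le4$, and does not when $d\ge5$ (Theorem \ref{thm:LQ}).

Three further examples, each with one-dimensional noise, show that the positive answer in iii) does not extend to path-dependent coefficients, to non-periodic coefficients, or to nonlinear equations.

The numbers $2$ and $4$ come from scaling. In class $2$, the Riccati equation for the decoupling field is a quadratic parabolic system. Its simplest instance is $\partial_tu=\frac12\Delta u+u^2$ in reversed time, with critical space $L^{d/2}$; see \cite{We,BC}. Class $1$ also produces terms $u\nabla u$ and $u^3$, with critical space $L^d$. In this sense the endpoint case of i) is related to the theorems on blow-up of critical norms of Mizoguchi and Souplet \cite{MS} and Miura and Takahashi \cite{MT}. Those theorems concern the scalar heat equation with a pure power nonlinearity. Here we have a system with measurable coefficients and no sign structure, and the only information available is one solution of the FBSDE issued from the blow-up time.

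Our proof starts from the maximal interval of Fromm and Imkeller \cite{FI}. We represent the Riccati process through the inverse of the forward flow, as in \cite{Ta,SXY}, and then run an iteration of De Giorgi type \cite{DG} on the probabilities that this process reaches certain levels. The new step is a superlinear recursion for these probabilities. It uses a homogeneous submartingale function, in the spirit of Burkholder's method \cite{Bu}. The ansatz in ii) is modelled on the flat blow-up profiles of the semilinear heat equation \cite{BK}.

Section \ref{sec:main} contains the setting, the positive theorem and the counterexample. Section \ref{sec:LQ} treats the control problem. Section \ref{sec:other} gives the non-periodic and nonlinear examples, and Section \ref{sec:concl} concludes.

\section{Main results}\label{sec:main}

Let $W$ be a $d$-dimensional Brownian motion, and let $U$ be an independent random variable, uniformly distributed on $\TT^d=\R^d/\mathbb{Z}^d$. Let $(\F_t)$ be the augmented filtration generated by $U$ and $W$, and write $\E_t=\E[\,\cdot\mid\F_t]$. The \emph{factor} is the stationary process
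\[
S_t=U+W_t\pmod{\mathbb{Z}^d}.
\]
For $t\in[0,T]$ and $\xi\in L^2(\F_t;\R^n)$, consider
\begin{equation}\label{eq:F}
\left\{
\begin{aligned}
\dd X_s&=(A_1X_s+B_1Y_s+D_1Z_s)\,\dd s+(A_2X_s+B_2Y_s)\,\dd W_s,\\
\dd Y_s&=-(A_3X_s+B_3Y_s+D_3Z_s)\,\dd s+Z_s\,\dd W_s,\qquad s\in[t,T],\\
X_t&=\xi,\qquad Y_T=HX_T.
\end{aligned}
\right.
\end{equation}
Here $\Theta=(X,Y,Z)$ takes values in $\R^n\times\R^m\times\R^{m\times d}$, and the coefficients are linear maps depending on $(s,\omega)$. We use $|\cdot|$ for the Euclidean norms on $\R^n,\R^m,\R^{n\times d},\R^{m\times d}$ and for operator norms of maps between these spaces. Hilbert--Schmidt norms are written $\|\cdot\|$. Put
\[
[\Theta]=\Big(\sup_s|X_s|^2+\sup_s|Y_s|^2+\int|Z_s|^2\dd s\Big)^{1/2},
\]
where $s$ ranges over the interval on which $\Theta$ is defined. An adapted solution is an \emph{$L^p$-solution} if $\E[\Theta]^p<\infty$. A solution from $(t,\xi)$ is denoted by $\Theta^{t,\xi}$. We use the following assumptions.

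\begin{description}
\item[(H2.1)] The maps $A_i,B_i,D_i$ are progressively measurable, $H$ is $\F_T$-measurable, and all have norm at most a constant $K$.
\item[(H2.2)] The maps $A_i,B_i,D_i$ are Borel functions of $(s,S_s)$, and $H$ is a Borel function of $S_T$.
\item[(H2.3)] $D_1=0$ and $B_2=0$.
\end{description}

Equation \eqref{eq:F} is of \emph{class $1$} if (H2.1) and (H2.2) hold, and of \emph{class $2$} if all three assumptions hold.

We recall the classical short-time result; see \cite{An,De,Y20} and \cite[Lemmas 2.1 and 2.2]{MY}. The Picard map in it solves the forward equation for given $(Y,Z)$, and then the backward equation. It is a contraction on short intervals because the diffusion does not contain $Z$. The conditional form of the estimate follows on replacing $\xi$ by $\xi\one_E$ with $E\in\F_t$.

\begin{lemma}\label{lem:local}
Assume (H2.1), and let $p\ge2$ and $N>0$. There are positive constants $\delta_0(K,N,p)$ and $C(K,N,p)$ with the following property. Let $0\le r-t\le\delta_0$, let $H'$ be $\F_r$-measurable with $|H'|\le N$, and let $\xi\in L^p(\F_t;\R^n)$. Then \eqref{eq:F} on $[t,r]$, with terminal condition $Y_r=H'X_r$, has exactly one $L^2$-solution. It is the limit of the Picard iterates, and $\E_t[\Theta]^p\le C|\xi|^p$.
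\end{lemma}

Call $t\in[0,T]$ \emph{regular} if there are $\F_s$-measurable $m\times n$ matrices $P_s$, $s\in[t,T]$, with $P_T=H$ and $\sup_s\|P_s\|_{L^\infty}<\infty$, such that the following holds. For each $r\in[t,T]$ and $\xi\in L^2(\F_r;\R^n)$, there is an $L^2$-solution from $(r,\xi)$ with $Y_s=P_sX_s$ a.s.\ for each $s\in[r,T]$. The next lemma is the linear form of the pasting argument of \cite{MY} and of the maximal interval of \cite{FI}.

\begin{lemma}\label{lem:max}
Assume (H2.1).

(i). Let $t$ be regular and $r\in[t,T]$. Then $L^2$-solutions on $[r,T]$ are unique, and $P_rx=Y_r^{r,x}$. For every $p\ge2$ there is a constant $C_p$, independent of $r$, such that $\E_r[\Theta^{r,\xi}]^p\le C_p|\xi|^p$ for all $\xi\in L^p(\F_r;\R^n)$. Under (H2.2), $P_r$ is a.s.\ a Borel function of $S_r$.

(ii). If $0$ is not regular, then the regular times form an interval $(t_*,T]$ with $0\le t_*<T$, and $\|P_s\|_{L^\infty}\to\infty$ as $s\downarrow t_*$.
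\end{lemma}

\begin{pf}
(i). Let $N$ bound $P$, and take a partition $r=r_0<\dots<r_k=T$ of mesh at most $\delta_0(K,N,2)\wedge\delta_0(K,N,p)$. Suppose that an $L^2$-solution satisfies $Y_{r_i}=P_{r_i}X_{r_i}$. By Lemma \ref{lem:local}, it agrees on $[r_{i-1},r_i]$ with the solution from $(r_{i-1},X_{r_{i-1}})$ given by regularity. Hence the same relation holds at $r_{i-1}$, and by induction at every partition point. Uniqueness and the estimate follow by applying Lemma \ref{lem:local} on successive intervals and using the tower property.

Assume (H2.2), and suppose that $P_{r_i}$ is a function of $S_{r_i}$. The Picard iterates on $[r_{i-1},r_i]$ from a deterministic point are adapted to the filtration generated by $S_{r_{i-1}}$ and the later increments of $W$. So $P_{r_{i-1}}$ is a function of $S_{r_{i-1}}$. We conclude by backward induction.

(ii). The time $T$ is regular. Let $s$ be regular with $|P_s|\le N$, and let $t=(s-\delta_0(K,N,2))\vee0$. For $r\in[t,s]$, solve the equation on $[r,s]$ with terminal matrix $P_s$, and put $P_rx=Y_r^{r,x}$. These matrices are uniformly bounded. The local solution from $(r,\xi)$ is $\sum_i\xi_i\Theta^{r,e_i}$, so it satisfies $Y_r=P_r\xi$. Restricting it to subintervals gives the same relation at later times in $[r,s]$. Pasting at $s$ shows that $t$ is regular. Both assertions follow.
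\end{pf}

\subsection{$L^p$ estimates up to the critical dimension}

We begin with an example in the setting of \cite{MY}. It shows that, without (H2.2), the constant in \eqref{eq:MY} cannot even be allowed to depend on $t$.

\begin{example}\label{ex:path}
Let $d=n=m=1$ and $T=2$, and use the filtration of $W$ alone. For $k\ge1$, let $E_k$ be an event of probability $k^{-2}4^{-k}$ determined by $W_{2^{-k}}-W_{2^{-k-1}}$. The events $O_k=E_k\setminus\bigcup_{j>k}E_j\in\F_{2^{-k}}$ are disjoint, and $\frac12\PP(E_k)\le\PP(O_k)\le\PP(E_k)$. On $O_k$, put
\[
B_s=\one_{[2^{-k},\,1+2^{-k}]}(s),\qquad H=1-2^{-k}.
\]
Put $B=0$ and $H=0$ elsewhere. Consider $\dd X=BY\dd s$, $\dd Y=Z\dd W$, $Y_2=HX_2$.

With $\ell_t=\int_t^2B_s\dd s$, a solution from $(t,\xi)$ is determined by
\[
X_2=\frac{\xi}{1-H\ell_t},\qquad Y_s=\E_s[HX_2],
\]
because $Y_s=HX_2$ whenever $s\ge t$ and $B_s\ne0$. It is unique: any solution with $\xi=0$ satisfies $\E[|X_2|\one_{O_k}]\le(1-2^{-k})\E[|X_2|\one_{O_k}]$ for every $k$.

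For $t>0$ we have, on $O_k$,
\[
1-H\ell_t\ge\max\{2^{-k},(t-2^{-k})\wedge1\}\ge t/2.
\]
So \eqref{eq:MY} holds at time $t$ with constant $Ct^{-2}$. For $t=0$ we have $X_2=2^kx$ on $O_k$. This variable lies in $L^2$, so \eqref{eq:MY} also holds at time $0$ with a finite constant. For $x\ne0$, it lies in no $L^p$ with $p>2$.
\end{example}

In this example a rare event, once it has occurred, stays in force for a unit of time. A Brownian factor behaves differently: it is very unlikely to be found in rare sets at several separated times. The next three lemmas turn this observation into a bound on $P$.

In these lemmas the time interval is $[0,1]$, the filtration is any one satisfying the usual conditions for which $W$ is a Brownian motion, and only (H2.1) is assumed. No terminal condition is imposed. We fix a matrix-valued process $(\bX,\bY,\bZ)$ with $\bX_0=I$, whose $n$ columns are $L^2$-solutions of the two differential equations in \eqref{eq:F}. Put $\bY^*=\sup_{s\le1}|\bY_s|$ and, with $\inf\emptyset=\infty$,
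\[
\zeta=\inf\{s:\det\bX_s=0\},\qquad \Xi_s=\bX_s^{-1},\quad \Pi_s=\bY_s\Xi_s\quad(s<\zeta).
\]
Constants in these lemmas depend only on $K,n,m,d$. The first lemma controls the inverse flow as long as $\Pi$ stays bounded.

\begin{lemma}\label{lem:inv}
Let $\bar\rho=1\wedge\inf\{s<\zeta:|\Pi_s|\ge3\}$. Then $\bar\rho<\zeta$ a.s., and for all stopping times $\kappa\le\kappa'\le\bar\rho$,
\[
\E\big[|\Xi_{\kappa'}|^{12}\mid\F_\kappa\big]\le C|\Xi_\kappa|^{12}.
\]
\end{lemma}

\begin{pf}
There is nothing to prove on $\{\bar\rho=0\}\in\F_0$, so we work on its complement. Before $\bar\rho\wedge\zeta$, put $\Gamma^j=\bZ^j\Xi$ for $1\le j\le d$. The equations take the form
\[
\dd\bX=\hat b\,\bX\,\dd s+\sum_j\hat\sigma_j\bX\,\dd W^j,\qquad
\dd\bY=-\hat f\,\bX\,\dd s+\sum_j\Gamma^j\bX\,\dd W^j.
\]
Let $\Lambda^j=\Gamma^j-\Pi\hat\sigma_j$ and $\|\Lambda\|^2=\sum_j\|\Lambda^j\|^2$. Since $|\Pi|\le3$, we have $|\hat\sigma_j|\le C$ and $|\hat b|+|\hat f|\le C(1+\|\Lambda\|)$. It\^o's formula gives
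\begin{align*}
\dd\Xi&=\Xi\Big(-\hat b+\sum_j\hat\sigma_j^2\Big)\dd s-\sum_j\Xi\hat\sigma_j\,\dd W^j,\\
\dd\Pi&=-\Big(\hat f+\Pi\hat b+\sum_j\Lambda^j\hat\sigma_j\Big)\dd s+\sum_j\Lambda^j\,\dd W^j.
\end{align*}
Put $\varphi=\|\Xi\|^{12}$ and $\psi=9n+1-\|\Pi\|^2\in[1,9n+1]$. The drift of $\varphi$ is at most $C\varphi(1+\|\Lambda\|)$, and its diffusion coefficient has norm at most $C\varphi$. The drift of $\psi$ is at most $C(1+\|\Lambda\|)-\|\Lambda\|^2$, and its diffusion coefficient has norm at most $C\|\Lambda\|$. Hence the drift of $\varphi\psi$ is at most
\[
\varphi\big(C(1+\|\Lambda\|)-\|\Lambda\|^2\big)\le C'\varphi\psi.
\]
For $k>\sqrt n$, let $\zeta_k=\inf\{s<\zeta:\|\Xi_s\|\ge k\}$. Then $\zeta_k<\zeta$ on $\{\zeta\le1\}$. The process $e^{-C's}\varphi_s\psi_s$, stopped at $\bar\rho\wedge\zeta_k$, is a bounded supermartingale. Therefore $\PP(\zeta\le\bar\rho)\le\PP(\zeta_k\le\bar\rho)\le Ck^{-12}$, which proves the first assertion. The second follows from optional sampling and Fatou's lemma.
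\end{pf}

The second lemma concerns a solution that starts in the region $|y|>N|x|$. It gives a lower bound for the mass of $|Y|^{3/2}$ on the paths that remain in this region.

\begin{lemma}\label{lem:cone}
There is a constant $L\ge1$ with the following property. Let $N_s=N_0-Ls$ with $N_0\in[2,3]$, and put
\[
F(s,x,y)=8|y|^{3/2}-\big(|y|^2+15N_s^2|x|^2\big)^{3/4}.
\]
Let $s_1<\dots<s_k\le1/L$ be deterministic, let $\rho\le s_1$ be a stopping time, and let $v$ be an $\F_\rho$-measurable vector with $|v|\le1$. Then $(X,Y)=(\bX v,\bY v)$ satisfies
\[
F(\rho,X_\rho,Y_\rho)\le8e\,\E\Big[(\bY^*)^{3/2}\prod_{i=1}^k\one_{\{|Y_{s_i}|>N_{s_i}|X_{s_i}|\}}\ \Big|\ \F_\rho\Big].
\]
\end{lemma}

\begin{pf}
For $s\le1/L$ we have $1\le N_s\le3$. Put $u=(y,\sqrt{15}\,N_sx)$. Then $F>0$ if and only if $|y|>N_s|x|$. In this region $F$ is smooth, and $|x|\le|y|\le|u|\le4|y|$.

The eigenvalues of the Hessian of $w\mapsto|w|^{3/2}$ lie between $\frac34|w|^{-1/2}$ and $\frac32|w|^{-1/2}$. The diffusion $\sigma=A_2x+B_2y$ satisfies $|\sigma|\le2K|y|$. So the second-order term in It\^o's formula for $F$ is at least
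\[
3|y|^{-1/2}|z|^2-\tfrac34|y|^{-1/2}\big(|z|^2+15N_s^2|\sigma|^2\big)\ge\tfrac94|y|^{-1/2}|z|^2-C|y|^{3/2}.
\]
The first-order terms in $(x,y)$ are bounded by $C|y|^{1/2}(|y|+|z|)$. By Young's inequality, the sum of all these terms is at least $-C_*|y|^{3/2}$, with $C_*$ independent of $L$.

Next, $\partial_sF=\frac{45}2LN_s|x|^2|u|^{-1/2}\ge0$. If $N_s|x|\ge|y|/2$, then $\partial_sF\ge\frac L2|y|^{3/2}$. Otherwise $F\ge(8-\frac{19}4)|y|^{3/2}$. In both cases
\[
\partial_sF+LF\ge\tfrac L2|y|^{3/2}.
\]
Take $L=\max\{1,2C_*\}$. Then $e^{Ls}F(s,X_s,Y_s)$ has nonnegative drift while it is positive.

We may restrict attention to the event $\{F(\rho,X_\rho,Y_\rho)>0\}$. Stop the process at $s_k$, or earlier at the first time after $\rho$ at which $F\le1/l$. The stopped process is a nonnegative local submartingale bounded by $8e(\bY^*)^{3/2}$, hence a submartingale. Let $l\to\infty$ and use dominated convergence. The limit of its terminal value vanishes unless $F$ stays positive on all of $[\rho,s_k]$. This gives the inequality.
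\end{pf}

Fix $\delta=1/L$. Given $\gamma\in[1,\infty)$ and $\lambda>0$, define
\[
\M[\eta]=\lambda\,\big\|\E[\eta\mid\F_0]\big\|_{L^\gamma(\Omega)},\qquad\eta\ge0.
\]
This functional is monotone. Two applications of H\"older's inequality show that
\begin{equation}\label{eq:holder}
\M\Big[\prod_i\eta_i^{\theta_i}\Big]\le\prod_i\M[\eta_i]^{\theta_i}\qquad\text{if }\theta_i>0\text{ and }\sum_i\theta_i=1.
\end{equation}
The third lemma is a smallness criterion for boundedness of $P$.

\begin{lemma}\label{lem:eps}
There is $\varepsilon>0$, independent of $\lambda$ and $\gamma$, with the following property. Let $P_s$, $0<s\le1$, be $\F_s$-measurable matrices such that $\bY_s=P_s\bX_s$ a.s.\ and
\begin{equation}\label{eq:mix}
\PP(|P_r|>N\mid\F_s)\le(r-s)^{-d/2}\M\big[\one_{\{|P_r|>N\}}\big],\qquad0<s<r\le1,\quad N>0.
\end{equation}
Let $G=\{\sup_{s\le1}|\bX_s-I|\ge\frac12\}\cup\{\bY^*\ge\frac14\}$. If
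\begin{equation}\label{eq:small}
\M\big[(1+(\bY^*)^2)\one_G\big]\le\varepsilon,
\end{equation}
then $|P_s|\le3$ a.s.\ for each $s\in(0,\delta/2]$.
\end{lemma}

\begin{pf}
Assume \eqref{eq:small} with some $\varepsilon\le1$. For $j\ge0$, define
\begin{gather*}
N_s^j=3-2^{-j}-Ls,\qquad t_j=\tfrac\delta2(1+2^{-j}),\qquad
\rho_j=\inf\{s<\zeta:\ s\le\delta,\ |\Pi_s|\ge N_s^j\},\\
E_j=\{\rho_j\le t_j\},\qquad a_j=\M[\one_{E_j}].
\end{gather*}
Let $\kappa$ be the first time at which $|\bX-I|\ge\frac12$ or $|\bY|\ge\frac14$, so that $G=\{\kappa\le1\}$. We have $|\Xi|\le2$ up to time $\kappa$, and $|\Pi|\le\frac12$ before it. Hence $\kappa\le\rho_j$ and $E_{j+1}\subset E_j\subset G$. In particular, $a_0\le\varepsilon$.

By Lemma \ref{lem:inv}, $\rho_j\wedge t_j\le\bar\rho<\zeta$. Outside $E_j$ we therefore have $P_s=\Pi_s$ a.s.\ for $0<s\le t_j$. Up to null sets, this gives
\begin{equation}\label{eq:incl}
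\{|P_s|>N_s^j\}\subset E_j,\qquad0<s\le t_j.
\end{equation}

Fix $j$, and put $\rho=\rho_{j+1}\wedge t_{j+1}$. Since $E_{j+1}\subset\{\kappa\le\rho\}\subset G$, Lemma \ref{lem:inv}, applied between $\kappa\wedge\rho$ and $\rho$, yields
\begin{equation}\label{eq:A}
\M\big[|\Xi_\rho|^{12}\one_{E_{j+1}}\big]\le C\M[\one_G]\le C.
\end{equation}
Let $h=(t_j-t_{j+1})/15=2^{-j}\delta/60$ and $s_i=t_{j+1}+ih$, and put
\[
O_j=\bigcap_{i=1}^{15}\{|P_{s_i}|>N_{s_i}^j\}.
\]
Successive conditioning, with \eqref{eq:mix} and \eqref{eq:incl}, gives $\PP(O_j\mid\F_{t_{j+1}})\le(h^{-d/2}a_j)^{15}$. Since $E_{j+1}\in\F_{t_{j+1}}$ and $a_{j+1}\le a_j$,
\begin{equation}\label{eq:B}
\M[\one_{E_{j+1}\cap O_j}]\le h^{-15d/2}a_j^{16}.
\end{equation}

On $E_{j+1}\in\F_\rho$, choose an $\F_\rho$-measurable unit vector $v$ with $|\bY_\rho v|=|\Pi_\rho|\,|\bX_\rho v|$. This is possible because $\bX_\rho$ is invertible. Put $v=0$ elsewhere. Let $F$ be the function of Lemma \ref{lem:cone} for the level $N^j$, and write $N=N^j_\rho$. The function $\chi(a)=8a^{3/2}-(a^2+15N^2)^{3/4}$ vanishes at $N$ and satisfies $\chi'\ge2$ on $[1,\infty)$. On $E_{j+1}$ we have $|\Pi_\rho|\ge N+2^{-j-1}$, and so
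\[
F(\rho,\bX_\rho v,\bY_\rho v)=|\bX_\rho v|^{3/2}\chi(|\Pi_\rho|)\ge2^{-j}|\Xi_\rho|^{-3/2}.
\]
The inequality $|\bY_{s_i}v|>N^j_{s_i}|\bX_{s_i}v|$ forces $|P_{s_i}|>N^j_{s_i}$. Thus Lemma \ref{lem:cone} gives
\[
2^{-j}\one_{E_{j+1}}\le8e\,\E\big[|\Xi_\rho|^{3/2}(\bY^*)^{3/2}\one_{E_{j+1}\cap O_j}\mid\F_\rho\big].
\]
Apply $\M$, and use \eqref{eq:holder} with weights $\frac18,\frac34,\frac18$. By \eqref{eq:small}, \eqref{eq:A} and \eqref{eq:B},
\begin{align*}
2^{-j}a_{j+1}&\le8e\,\M\big[|\Xi_\rho|^{12}\one_{E_{j+1}}\big]^{1/8}\,\M\big[(\bY^*)^2\one_G\big]^{3/4}\,\M[\one_{E_{j+1}\cap O_j}]^{1/8}\\
&\le Ch^{-15d/16}a_j^2.
\end{align*}
Hence $a_{j+1}\le C_2^{\,j+1}a_j^2$ for a constant $C_2\ge2$ depending only on $K,n,m,d$. Choose $\varepsilon=C_2^{-2}$. Induction gives $a_j\le C_2^{-j-2}$, which tends to zero. For $0<s\le\delta/2$, \eqref{eq:incl} now shows that $\M[\one_{\{|P_s|>3\}}]=0$.
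\end{pf}

We return to the factor model on $[0,T]$.

\begin{theorem}\label{thm:pos}
Let \eqref{eq:F} be of class $\alpha\in\{1,2\}$, and let $\gamma\in[1,\infty)$ satisfy $d\le2\alpha\gamma$. Assume that for every $(t,x)\in[0,T]\times\R^n$ there is an $L^2$-solution with
\begin{equation}\label{eq:hyp}
\E_t[\Theta^{t,x}]^2\in L^\gamma(\Omega).
\end{equation}
Then $0$ is regular. In particular, \eqref{eq:F} has exactly one $L^2$-solution from every $(t,\xi)$, and for each $p\ge2$ there is a constant $C_p$ such that
\[
\E_t[\Theta^{t,\xi}]^p\le C_p|\xi|^p,\qquad t\in[0,T],\quad\xi\in L^p(\F_t;\R^n).
\]
\end{theorem}

\begin{pf}
Suppose that $0$ is not regular, and let $t_*$ be as in Lemma \ref{lem:max}. Let $(\bX,\bY,\bZ)$ have as columns solutions from $(t_*,e_1),\dots,(t_*,e_n)$ that satisfy \eqref{eq:hyp}. Put
\[
R=\sup_{t_*\le s\le T}|\bY_s|+\Big(\int_{t_*}^T\|\bZ_s\|^2\dd s\Big)^{1/2},
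\]
so that $\E_{t_*}R^2\in L^\gamma$. For $s>t_*$, uniqueness on $[s,T]$ gives $\bY_s=P_s\bX_s$ a.s. We shall apply Lemma \ref{lem:eps} on a short interval to the right of $t_*$.

\emph{Step 1: rescaling.} Let $0<\tau\le1\wedge(T-t_*)$. For $s\in[0,1]$, put
\[
(\bX_s^\tau,\bY_s^\tau,\bZ_s^\tau)=\big(\bX,\ \tau^{\alpha/2}\bY,\ \tau^{(\alpha+1)/2}\bZ\big)_{t_*+\tau s},
\]
and for $s>0$ put $P_s^\tau=\tau^{\alpha/2}P_{t_*+\tau s}$. Use the filtration $(\F_{t_*+\tau s})$ and the Brownian motion $\tau^{-1/2}(W_{t_*+\tau s}-W_{t_*})$. The rescaled process solves equations of the same form, with coefficients
\[
\begin{array}{lll}
\tau A_1,&\tau^{1-\alpha/2}B_1,&\tau^{(1-\alpha)/2}D_1,\\[2pt]
\tau^{1/2}A_2,&\tau^{(1-\alpha)/2}B_2,&\\[2pt]
\tau^{1+\alpha/2}A_3,&\tau B_3,&\tau^{1/2}D_3.
\end{array}
\]
They are all bounded by $K$, because $D_1=B_2=0$ when $\alpha=2$.

\emph{Step 2: condition \eqref{eq:mix}.} Let $(\mathcal T_h)$ be the transition semigroup of $S$, and let $\phi\ge0$. Comparison of Gaussian densities gives $\mathcal T_h\phi\le(h'/h)^{d/2}\mathcal T_{h'}\phi$ for $h\le h'$. The kernel of $\mathcal T_\tau$ is at most $c_d\tau^{-d/2}$, so Jensen's inequality gives $\mathcal T_\tau\phi\le(c_d\tau^{-d/2})^{1/\gamma}\|\phi\|_{L^\gamma(\TT^d)}$. Put
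\[
\lambda=2^{d/2}(c_d\tau^{-d/2})^{1/\gamma}.
\]
For $0<s<r\le1$ we obtain
\[
\mathcal T_{\tau(r-s)}\phi\le\Big(\frac2{r-s}\Big)^{d/2}\mathcal T_\tau\mathcal T_{\tau r}\phi\le(r-s)^{-d/2}\lambda\|\mathcal T_{\tau r}\phi\|_{L^\gamma(\TT^d)}.
\]
Since $S_{t_*}$ is uniformly distributed, the last norm equals $\|\E_{t_*}\phi(S_{t_*+\tau r})\|_{L^\gamma(\Omega)}$. By Lemma \ref{lem:max}, $P_r^\tau$ is a function of $S_{t_*+\tau r}$. Thus $P^\tau$ satisfies \eqref{eq:mix} with this $\lambda$.

\emph{Step 3: condition \eqref{eq:small}.} Let $G_\tau$ be the event $G$ for the rescaled process, and let $R_\tau=\tau^{\alpha/2}R$. Both $(\bY^\tau)^*$ and $(\int_0^1\|\bZ^\tau_s\|^2\dd s)^{1/2}$ are at most $R_\tau$. Put
\[
\kappa=1\wedge\inf\Big\{s:\ |\bX_s^\tau-I|\ge\tfrac12,\ \text{ or }\ |\bY_s^\tau|\ge\tfrac14,\ \text{ or }\ \int_0^s\|\bZ_r^\tau\|^2\dd r\ge\tfrac1{16}\Big\}.
\]
In the rescaled forward equation, the coefficients of $\bX^\tau$ are bounded by $K\tau^{1/2}$. The Burkholder--Davis--Gundy inequality therefore gives
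\[
\E_{t_*}|\bX_\kappa^\tau-I|^6\le C\big(\tau^3+\E_{t_*}(R_\tau\wedge1)^6\big).
\]
On $G_\tau$, either $R_\tau\ge\frac14$ or $|\bX_\kappa^\tau-I|\ge\frac12$. Hence $\PP(G_\tau\mid\F_{t_*})$ satisfies the same bound, with another constant. Using $\tau^3\le\tau^{\alpha+1}$ and $(R_\tau\wedge1)^6\le\tau^\alpha R^2(R_\tau\wedge1)^4$, we find
\[
\M\big[(1+((\bY^\tau)^*)^2)\one_{G_\tau}\big]\le C\tau^{\alpha-\frac d{2\gamma}}\Big(\tau+\big\|\E_{t_*}\big[R^2\big((R_\tau\wedge1)^4+\one_{G_\tau}\big)\big]\big\|_{L^\gamma}\Big).
\]
The exponent $\alpha-d/(2\gamma)$ is nonnegative. As $\tau\downarrow0$, we have $R_\tau\to0$ and, by continuity of paths, $\one_{G_\tau}\to0$ a.s. Dominated convergence, first conditionally and then in $L^\gamma$, shows that the right side tends to zero.

For some $\tau>0$, Lemma \ref{lem:eps} therefore gives $|P_s|\le3\tau^{-\alpha/2}$ a.s.\ for every $s\in(t_*,t_*+\tau\delta/2]$. This contradicts Lemma \ref{lem:max}(ii). So $0$ is regular, and Lemma \ref{lem:max}(i) gives the remaining assertions.
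\end{pf}

\begin{remark}
Taking $\gamma$ large, we see that in every dimension an equation of class $1$ which satisfies \eqref{eq:MY} with a finite constant $C_1(t)$ for each $t$ also satisfies it with one constant for all $t$. By Example \ref{ex:path}, this is false for path-dependent coefficients.
\end{remark}

\subsection{Counterexamples above the critical dimension}

We now show that the condition $d\le2\alpha\gamma$ cannot be relaxed. We prescribe a decoupling field that blows up at a single point of space-time, and read off the coefficients from it. The profile is flat enough for the relative volatility of $Y$ after the singular time to be square integrable, with a deterministic bound. The moments of the solution are then decided by the profile at the singular time.

\begin{theorem}\label{thm:neg}
Let $\alpha\in\{1,2\}$, $\gamma\in[1,\infty)$ and $d>2\alpha\gamma$. There is an equation of class $\alpha$, with $n=m=1$, $T=2$ and $A_3=B_3=D_3=0$, that has the following properties.

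(i). It has exactly one $L^2$-solution from every $(t,x)\in[0,2]\times\R$, and
\[
\sup_{0\le t\le2}\E[\Theta^{t,x}]^{2\gamma}\le C|x|^{2\gamma}.
\]
In particular, \eqref{eq:hyp} holds with an $L^\gamma$ bound that is uniform in $t$.

(ii). If $t\le1$ and $x\ne0$, then $\E|X_2^{t,x}|^p=\E|Y_2^{t,x}|^p=\infty$ for every $p>2\gamma$.
\end{theorem}

\begin{pf}
\emph{Step 1: the profile.} Put $q=2\gamma$. If $\alpha=2$, let $\beta=1$. If $\alpha=1$, choose $\frac12<\beta<\min\{1,\frac d{2q}\}$. In both cases $a=d/(\beta q)>2$. Fix $0<\theta<\frac12-\frac1a$.

Choose $g_0\in C^2(\TT^d)$, positive outside the origin, such that near the origin
\[
g_0(w)=|w|^a\big(\log(1/|w|)\big)^{2a/d}.
\]
Since $a(\frac12+\theta)<a-1$, we have $|\nabla g_0|\le Cg_0^{1/2+\theta}$. A sufficiently small positive multiple $g$ of $g_0$ therefore satisfies
\begin{equation}\label{eq:g}
0\le g\le1,\qquad|\nabla g|\le\tfrac14g^{1/2+\theta},\qquad|\Delta g|\le\tfrac14.
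\end{equation}
Near the origin, $g^{-\beta q}$ is a multiple of $|w|^{-d}(\log(1/|w|))^{-2}$. Hence
\begin{equation}\label{eq:int}
g^{-\beta}\in L^q(\TT^d),\qquad g^{-\beta}\notin L^p(\TT^d)\quad\text{for }p>q.
\end{equation}
For $(s,w)\in[1,2]\times\TT^d$ with $(s,w)\ne(1,0)$, define
\begin{equation}\label{eq:P}
v=s-1+g(w),\qquad P=v^{-\beta},\qquad b=1+\tfrac12\Delta g-\frac{\beta+1}2\,\frac{|\nabla g|^2}v.
\end{equation}
By \eqref{eq:g}, $0<v\le2$ and $\frac12\le b\le\frac32$. Differentiation gives
\begin{equation}\label{eq:heat}
\partial_sP+\tfrac12\Delta P=-\beta b\,v^{-\beta-1}.
\end{equation}

\emph{Step 2: the equation.} The backward equation is
\[
\dd Y_s=Z_s\,\dd W_s,\qquad Y_2=P(2,S_2)X_2,
\]
where $\frac12\le P(2,\cdot)\le1$. On $[0,1)$, the forward equation is $\dd X_s=0$. On $[1,2]$, it is
\begin{align}
\dd X_s&=b(s,S_s)Y_s\,\dd s&&\text{if }\alpha=2,\label{eq:ex2}\\
\dd X_s&=Z_s^1\,\dd s+c(s,S_s)Y_s\,\dd W_s^1&&\text{if }\alpha=1.\label{eq:ex1}
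\end{align}
In the second case,
\[
c=\frac{\beta b\,v^{2\beta-1}+k}{1-k},\qquad k=\beta v^{\beta-1}\partial_1g.
\]
We have $|k|\le\frac14v^{\beta-1/2+\theta}\le\frac12$, so $c$ is bounded. With $b(1,0)=1$ and $c(1,0)=0$, both functions are continuous on $[1,2]\times\TT^d$. The equation is of class $\alpha$.

\emph{Step 3: solutions from $t\ge1$.} Define
\[
(\mu,\nu)=
\begin{cases}
(bP,\ 0),&\alpha=2,\\
(\partial_1P+cP^2,\ cPe_1),&\alpha=1,
\end{cases}
\qquad V=\nabla\log P+\nu.
\]
In both cases,
\begin{equation}\label{eq:ric}
\partial_sP+\tfrac12\Delta P+P\mu+\nabla P\cdot\nu=0.
\end{equation}
For $\alpha=2$ this is \eqref{eq:heat}. For $\alpha=1$ we have $P\partial_1P=-kP^3$, so the left side equals $P^3\big(-\beta b\,v^{2\beta-1}-k+c(1-k)\big)=0$.

Almost surely $S_1\ne0$. Hence all these functions are continuous along the path $(s,S_s)$, $1\le s\le2$, and from now on we evaluate them along this path. Let $X$ solve
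\[
\dd X=X(\mu\,\dd s+\nu\cdot\dd W),\qquad X_t=x,
\]
and put $Y=PX$ and $Z=YV^\top$. By It\^o's formula and \eqref{eq:ric}, $\dd Y=Z\,\dd W$. The definitions of $\mu$ and $\nu$ give \eqref{eq:ex2} or \eqref{eq:ex1}. Moreover,
\[
Y_s=xP(t,S_t)\mathcal E_{t,s},\qquad\mathcal E_{t,s}=\exp\Big(\int_t^sV\cdot\dd W-\tfrac12\int_t^s|V|^2\dd r\Big).
\]
By \eqref{eq:g}, $|\nabla\log P|\le v^{\theta-1/2}$. For $\alpha=1$ we also have $|\nu|\le C(v^{\beta-1}+v^{\theta-1/2})$. All these exponents lie in $(-\frac12,0)$, and $v\ge s-1$. It follows that $\int_1^2|V|^2\dd s\le C$ for a deterministic $C$. Thus $\sup_s\mathcal E_{t,s}$ has conditional moments of every order given $\F_t$, bounded uniformly in $(t,\omega)$. Since $|X|\le2|Y|$ and $\int|Z|^2\dd s\le C\sup|Y|^2$, we obtain, for every $p\ge2$,
\begin{equation}\label{eq:mom}
\E_t[\Theta^{t,x}]^p\le C_p|x|^pP(t,S_t)^p\le C_p|x|^pg(S_t)^{-\beta p},\qquad1\le t\le2.
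\end{equation}
With $p=q$, this and \eqref{eq:int} give the estimate in (i) for $t\ge1$.

\emph{Step 4: solutions from $t<1$.} On $[t,1]$, put $X_s=x$ and $Y_s=x\E_s[g(S_1)^{-\beta}]$, and obtain $Z$ by martingale representation. Continue with the solution from $(1,x)$. The estimate in (i) follows from \eqref{eq:int}, \eqref{eq:mom}, and the Doob and Burkholder--Davis--Gundy inequalities. Jensen's inequality gives the last assertion of (i).

For every $t\le1$ we have $\E_1Y_2=xg(S_1)^{-\beta}$ and $|Y_2|\le|X_2|$. So (ii) follows from \eqref{eq:int}.

\emph{Step 5: uniqueness.} Every $r>1$ is regular, with $P_s=P(s,S_s)$. Indeed, $P$ is bounded on $[r,2]\times\TT^d$, and by \eqref{eq:mom} the solutions of Step 3 may be multiplied by square integrable initial values. Lemma \ref{lem:max} gives uniqueness for $t>1$.

Now consider any $L^2$-solution from $(t,x)$ with $t\le1$. It has $X_1=x$, and $Y_s=P(r,S_r)X_r\mathcal E_{r,s}$ for $1<r\le s$. Letting $r\downarrow1$, we get $Y_s=xg(S_1)^{-\beta}\mathcal E_{1,s}$. This determines the martingale $Y$ on $[t,2]$, and then $Z$ and $X$.
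\end{pf}

\begin{remark}
Theorem \ref{thm:neg} remains true when $U=0$, that is, in the filtration of $W$ alone. The proof is unchanged, because the density of $S_t$ is then bounded above and away from zero for $1\le t\le2$.
\end{remark}

Together, the two theorems settle Yong's question in each class, for equations that are solvable from every deterministic initial pair.

\begin{corollary}\label{cor:dim}
Let $q\ge2$ and $\alpha\in\{1,2\}$.

(i). If $d\le\alpha q$, then every equation of class $\alpha$ that has an $L^q$-solution from each $(t,x)$ has a unique $L^p$-solution from each $(t,x)$, for all $p\ge2$.

(ii). If $d>\alpha q$, then some equation of class $\alpha$ has a unique $L^q$-solution from each $(t,x)$, but has no $L^p$-solution from $(0,1)$ for any $p>q$.
\end{corollary}

\begin{pf}
Take $\gamma=q/2$. By Jensen's inequality, an $L^q$-solution satisfies \eqref{eq:hyp}. Apply Theorems \ref{thm:pos} and \ref{thm:neg}.
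\end{pf}

\section{Linear quadratic optimal control problem}\label{sec:LQ}

Consider the controlled system
\[
\dd X_s=(A_sX_s+B_su_s)\,\dd s+\sum_{j=1}^dC_s^jX_s\,\dd W_s^j,\qquad X_t=x,
\]
where $u$ is progressively measurable and square integrable. The cost to be minimized is
\[
J(t,x;u)=\E\Big[\int_t^T\big(\langle Q_sX_s,X_s\rangle+\langle R_su_s,u_s\rangle\big)\dd s+\langle HX_T,X_T\rangle\Big].
\]
\begin{description}
\item[(H3.1)] The matrices $A,B,C^j,Q,R$ are bounded Borel functions of $(s,S_s)$, and $H$ is a bounded Borel function of $S_T$. The matrices $Q,R,H$ are symmetric, and $R\ge c_0I$ for some $c_0>0$.
\end{description}
No sign is imposed on $Q$ or $H$. For a control $\bar u$ with state $\bar X$, let $(Y,Z)$ solve the adjoint equation
\[
\dd Y_s=-\Big(A_s^\top Y_s+\sum_j(C_s^j)^\top Z_s^j+Q_s\bar X_s\Big)\dd s+Z_s\,\dd W_s,\qquad Y_T=H\bar X_T.
\]
The usual duality calculation gives
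\begin{equation}\label{eq:var}
J(t,x;\bar u+u)=J(t,x;\bar u)+2\E\int_t^T\langle R_s\bar u_s+B_s^\top Y_s,u_s\rangle\dd s+J(t,0;u).
\end{equation}
So an optimal control satisfies $\bar u=-R^{-1}B^\top Y$. Substituting this relation gives the Hamiltonian system, which is an equation of class $2$.

For general bounded random coefficients, Sun, Xiong and Yong \cite{SXY} solve the Riccati equation when the cost is uniformly convex in $u$. L\"u, Wang and Zhang \cite{LWZ} showed that a solvable problem with random coefficients may have no optimal feedback. Under (H3.1), the number of factors decides whether solvability alone is enough.

\begin{theorem}\label{thm:LQ}
(i). Assume (H3.1) and $d\le4$. Suppose that an optimal control exists for every $(t,x)\in[0,T]\times\R^n$. Then it is unique and has the form $\bar u_s=-R_s^{-1}B_s^\top P_s\bar X_s$, where $P$ is bounded and does not depend on $(t,x)$. Moreover, $\E\sup_s|\bar X_s|^p\le C_p|x|^p$ for all $p\ge2$.

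(ii). Let $d\ge5$. There is a scalar problem satisfying (H3.1), with $A=C^j=Q=0$ and $R=1$, that has a unique optimal control for every $(t,x)$, and whose optimal state from $(0,1)$ satisfies $\E|\bar X_T|^p=\infty$ for every $p>2$. In particular, this state is not generated by any bounded linear feedback.
\end{theorem}

\begin{pf}
(i). Each optimal control gives an $L^2$-solution of the Hamiltonian system. Apply Theorem \ref{thm:pos} with $\alpha=2$ and $\gamma=1$.

(ii). Take $b$ and $P$ from \eqref{eq:P}, with $\alpha=2$ and $\gamma=1$. Let $T=2$, and put
\[
B_s=\sqrt{b(s,S_s)}\,\one_{[1,2]}(s),\qquad H=-P(2,S_2).
\]
After the substitution $(Y,Z)\mapsto(-Y,-Z)$, the Hamiltonian system is the equation of Theorem \ref{thm:neg}. By that theorem and \eqref{eq:var}, it remains to show that $J(t,0;u)\ge0$ for all $u$.

Let $X$ be the state with control $u$ and $X_t=0$. For $r>1$ with $r\ge t$, It\^o's formula and \eqref{eq:heat} give
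\[
\E[P(2,S_2)X_2^2]=\E[P(r,S_r)X_r^2]+\E\int_r^2\big(u_s^2-(u_s-B_sP(s,S_s)X_s)^2\big)\dd s.
\]
If $t>1$, take $r=t$. If $t\le1$, then $X_1=0$, so $P(r,S_r)X_r^2\le\frac32\int_1^ru_s^2\dd s$, and we let $r\downarrow1$. In both cases $\E[P(2,S_2)X_2^2]\le\E\int_t^2u_s^2\dd s$, as required. Finally, a bounded linear feedback would give a state with moments of all orders.
\end{pf}

\section{Two other cases of FBSDEs}\label{sec:other}

We show that Corollary \ref{cor:dim}(i) needs both periodicity and linearity. In the following examples $d=n=m=1$, $T=2$, and the filtration is that of $W$. Each equation has a unique $L^2$-solution from every $(t,x)$, and its solution from $(0,1)$ is not an $L^p$-solution for any $p>2$.

\begin{example}[A non-periodic factor]
Repeat the construction of Theorem \ref{thm:neg} for $\alpha=2$, with $S=W$ on $\R$ and
\[
g(w)=c_1(1+w^2)e^{-w^2/4}.
\]
For small $c_1>0$, \eqref{eq:g} holds with $\theta=\frac14$. The coefficients are bounded, and the construction of solutions, the bound \eqref{eq:mom} and the proof of uniqueness are unchanged. For $t>1$, $P(t,\cdot)$ is bounded, so the solution has all moments. For $t\le1$ and $x\ne0$, it is an $L^p$-solution if and only if $\E[g(W_1)^{-p}]<\infty$. This holds for $p=2$ and fails for every $p>2$.
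\end{example}

\begin{example}[A nonlinear terminal condition]
Let $h\in C^1(\R)$ be odd, with $h'\ge1$ and $h(y)=\exp(y^2/4-y^{3/2})$ for large $y$. Put $\Phi(x)=x-h^{-1}(x)$, so that $0\le\Phi'<1$. Consider the equation with deterministic Lipschitz coefficients
\[
\dd X_s=\one_{\{s<1\}}\dd W_s+\one_{\{s\ge1\}}Y_s\,\dd s,\qquad\dd Y_s=Z_s\,\dd W_s,\qquad Y_2=\Phi(X_2).
\]
Take an $L^2$-solution from $(t,x)$, and let $r=t\vee1$. Then $X_2-\E_rX_2=\int_r^2(2-s)Z_s\,\dd W_s$. Therefore
\[
\E\int_r^2Z_s^2\dd s=\E|Y_2-\E_rY_2|^2\le\E|\Phi(X_2)-\Phi(\E_rX_2)|^2\le\E\int_r^2(2-s)^2Z_s^2\dd s.
\]
This forces $Z=0$ on $[r,2]$, and the problem reduces to
\[
(r-1)X_2+(2-r)h^{-1}(X_2)=X_r.
\]
The left side is an increasing bijection of $\R$, so there is exactly one root. For $t\ge1$ the resulting solution is deterministic. For $t<1$ it has $X_2=h(x+W_1-W_t)$, which lies in $L^2$ for every $x$. For $t=0$ this variable lies in no $L^p$ with $p>2$.
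\end{example}

\section{Conclusion}\label{sec:concl}

We considered linear FBSDEs with no $Z$ in the diffusion and with bounded coefficients driven by a stationary Brownian motion on $\TT^d$. For these equations, the uniform constant in the hypothesis of Meng and Yang can be replaced, separately at each initial time, by a random variable with a finite moment of order $\max\{1,d/2\}$. Under (H2.3), order $\max\{1,d/4\}$ suffices. No smaller order $\gamma\ge1$ works in either case. In particular, $L^2$-solvability from every deterministic initial pair gives all moments up to dimension $2$, respectively $4$, and may give no moment beyond the second in every higher dimension.

The coefficients in Theorem \ref{thm:neg} are continuous in the factor and jump once in time. We do not know whether the thresholds are the same for coefficients that are smooth in both variables.

\end{document}
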